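# Hidden convexity in the optimal control of forward-backward stochastic Volterra integral equations with a prescribed mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a cost $\mathbb E\int_0^T[k(Y(s))+\int_0^s l(t,s,Y(s),Z(s,t))\,dt]\,ds$ is convex once the mean trajectory of $Y$ is prescribed. The integrands are deterministic and $C^2$, with bounded second derivatives. We show that convexity is equivalent to weak lower semicontinuity, and to sufficiency of the first-order condition in all problems with affine dynamics and otherwise convex data. When $l$ depends on $Z$ alone, it is equivalent to a martingale inequality. In that case Itô's isometry gives a sufficient condition: a quadratic form can be moved between $k$ and $l$ so that both become convex. Our main result is that this condition is always necessary exactly when $m\le2$ or $(m,d)=(3,1)$, where $m$ and $d$ are the dimensions of the state and the noise. As a by-product, the martingale type 2 and cotype 2 constants of a real normed space of dimension at most three both equal its Banach–Mazur distance to Euclidean space.

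## 1 Introduction

Forward-backward stochastic Volterra integral equations (FBSVIEs) describe controlled systems with memory and time-inconsistent preferences. Let $B$ be a $d$-dimensional Brownian motion. Wei and Xiao [16] studied the system

$$
\begin{cases}
X(t)=f(t)+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dB_s,\\[2pt]
Y(t)=\psi(t)+\int_t^T g(t,s,X(s),Y(s),Z(s,t),u(s))\,ds-\int_t^T Z(t,s)\,dB_s,
\end{cases}\tag{1}
$$

where $Y$ takes values in $\mathbb R^m$. In their problem the free term $\psi$ is a control, the state must satisfy $\mathbb EY(t)=\rho(t)$ for a.e. $t$, and the objective contains

$$
\Phi(Y)=\mathbb E\int_0^T\Big[k(Y(s))+\int_0^s l(t,s,Y(s),Z(s,t))\,dt\Big]ds.\tag{2}
$$

The constraint and the double integral interact. For every symmetric matrix $Q$, Itô's isometry gives

$$
\mathbb E\langle QY(s),Y(s)\rangle-\mathbb E\int_0^s\langle QZ(s,t),Z(s,t)\rangle\,dt=\langle Q\rho(s),\rho(s)\rangle .\tag{3}
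$$

Moving a quadratic form from $k$ to $l$ therefore changes $\Phi$ only by a constant, and the problem can be convex although its integrands are not. This suggests a question. *For which integrands is the constrained problem convex, and is (3) the only reason that it can be?*

Necessary conditions for FBSVIEs were developed further by Shi, Wang and Yong [12] and by Wang and Zhang [15]. The sufficient maximum principle of Agram, Øksendal and Yakhlef [1] assumes pointwise concavity. Convexity with nonconvex integrands is familiar in linear-quadratic control, where it is studied through Riccati equations. See Chen, Li and Zhou [4] for forward equations, Sun, Wu and Xiong [13] for backward equations, and Hamaguchi and Wang [7] for Volterra equations. There the Hessian does not vary with the state. Here the second variation must be nonnegative for a whole family of Hessians at once, and we know of no earlier treatment of the question.

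We assume that $k$ and $l$ are deterministic and $C^2$ with bounded second derivatives, and we prove the following.

(i) On the constraint set, convexity of $\Phi$ is equivalent to weak lower semicontinuity. It is also equivalent to sufficiency of the variational inequality in all problems with affine dynamics and otherwise convex data. It gives optimal controls in such problems when they are feasible and the control sets are bounded (Theorems 4 and 5).

(ii) If $l=l(\zeta)$ depends only on its last variable, convexity is equivalent to one martingale inequality for the lower envelopes of $D^2k$ and $D^2l$ (Lemma 6).

(iii) Still for $l=l(\zeta)$, every convex cost can be rewritten by (3) with convex integrands **if and only if $m\le2$ or $(m,d)=(3,1)$**. A test on rank-one directions always suffices if and only if $m=1$ (Theorem 12).

The conditions compared in (iii) are analogues of polyconvexity, quasiconvexity and rank-one convexity [2, 10], with (3) in the role of the null Lagrangians.

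The result also has a geometric consequence. Kwapień [9] bounded the distance from a normed space to Hilbert space by the product of its type 2 and cotype 2 constants. In dimension at most three, either martingale constant alone equals that distance (Corollary 13).

The proof of (iii) uses a Bellman function, as in Burkholder [3] and Pisier [11]. It also uses a contact decomposition of the kind found by Ader for distance ellipsoids; see Grundbacher and Kobos [6]. In dimension three we follow convexity inequalities around a closed cycle, an idea familiar from Tartar [14]. A related theorem of Kirchheim and Kristensen [8] produces linear minorants of directionally convex functions that are homogeneous of degree one. We need quadratic minorants in degree two, and their existence depends on the dimension.

Section 2 contains the preliminaries. Section 3 formulates the problem and proves the positive results. Section 4 gives the counterexamples that complete the classification.

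## 2 Preliminaries

Let $(B_t)_{t\ge0}$ be defined on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=(\mathcal F_t)$.

### 2.1 Notations

We write $L^2_{\mathbb F}$ for square integrable progressively measurable processes. We write $L^2_{\mathcal F_T}$ for square integrable $\mathcal B([0,T])\otimes\mathcal F_T$-measurable processes. We use the following spaces.

- $\mathbb H=L^2_{\mathbb F}(0,T;\mathbb R^m)$.
- $\mathbb H_\rho=\{Y\in\mathbb H:\mathbb EY(t)=\rho(t)\text{ a.e.}\}$, for $\rho\in L^2(0,T;\mathbb R^m)$.
- $\mathcal Z$ is the space of measurable $\mathbb R^{m\times d}$-valued fields $z(s,t)$, $0\le t<s\le T$, that are progressive in $t$ and satisfy $\mathbb E\int_0^T\int_0^s|z|^2\,dt\,ds<\infty$.

For a symmetric matrix $Q$ and a vector or matrix $\theta$, put $Q[\theta]=\operatorname{tr}(\theta^\top Q\theta)$. The second derivative of $k$ at $y$ in the direction $x$ is $D^2k(y)[x]$.

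A function $\alpha$ is *2-homogeneous* if $\alpha(tx)=t^2\alpha(x)$ for all real $t$. If it is also continuous, then $\xi\mapsto\mathbb E\alpha(\xi)$ is continuous on $L^2$.

### 2.2 Backward stochastic Volterra integral equations

By martingale representation, each $Y\in\mathbb H$ determines a unique $Z^Y\in\mathcal Z$ such that

$$
Y(s)=\mathbb EY(s)+\int_0^sZ^Y(s,t)\,dB_t\qquad\text{for a.e. }s .
$$

The map $Y\mapsto Z^Y$ is linear and bounded.

**Definition 1.** A square integrable adapted solution $(Y,Z)$ of the second equation in (1) is an *M-solution* if $Z(s,t)=Z^Y(s,t)$ for a.e. $t<s$.

Thus (2) is a functional of $Y$ alone.

**Lemma 2** (Yong [17]). *Let $g(t,s,y,\zeta)$ be measurable, progressive in $s$ and uniformly Lipschitz in $(y,\zeta)$, with $\mathbb E\int_0^T(\int_t^T|g(t,s,0,0)|ds)^2dt<\infty$. For each $\psi\in L^2_{\mathcal F_T}$, the backward equation with generator $g$ has a unique M-solution, and*

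$$
\mathbb E\int_0^T|Y|^2dt\le C\,\mathbb E\int_0^T\Big[|\psi(t)|^2+\Big(\int_t^T|g(t,s,0,0)|ds\Big)^2\Big]dt .
$$

Although $Y$ determines $Z^Y$, the two can be prescribed separately outside a small set. This is in the spirit of Dudley's representation theorem [5].

**Lemma 3.** *For all $\rho\in L^2(0,T;\mathbb R^m)$, $\eta\in\mathbb H$ and $z\in\mathcal Z$, there are $Y_\varepsilon\in\mathbb H_\rho$ such that $Y_\varepsilon\to\eta$ and $Z^{Y_\varepsilon}\to z$ in measure as $\varepsilon\to0$.*

*Proof.* Put $s_\varepsilon=(1-\varepsilon)s$ and

$$
\eta_\varepsilon(s)=\mathbb E[\eta(s)\mid\mathcal F_{s_\varepsilon}],\qquad M_\varepsilon(s)=\rho(s)+\int_0^{s_\varepsilon}z(s,t)\,dB_t .
$$

Choose $c_\varepsilon$ so that $A_\varepsilon(s)=\{B^1_s-B^1_{s_\varepsilon}>c_\varepsilon\sqrt{\varepsilon s}\}$ has probability $\varepsilon$. Define

$$
Y_\varepsilon=\eta_\varepsilon+\varepsilon^{-1}1_{A_\varepsilon}(M_\varepsilon-\eta_\varepsilon)\in\mathbb H .
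$$

By independence, $\mathbb E[Y_\varepsilon(s)\mid\mathcal F_{s_\varepsilon}]=M_\varepsilon(s)$. Hence $Y_\varepsilon\in\mathbb H_\rho$, and $Z^{Y_\varepsilon}(s,t)=z(s,t)$ for $t<s_\varepsilon$. Finally, $Y_\varepsilon=\eta_\varepsilon$ outside $A_\varepsilon$, and $\eta_\varepsilon\to\eta$ in $\mathbb H$. ∎

## 3 Stochastic optimization problem

### 3.1 Formulation

We minimize, whereas [16] maximizes. Let $K$ and $\bar K$ be nonempty closed convex sets. A control $v=(\psi,u)\in L^2_{\mathcal F_T}\times L^2_{\mathbb F}$ is *admissible* if $\psi$ takes values in $\bar K$ and $u$ takes values in $K$. It is *feasible* if, in addition, the solution of (1) has $Y\in\mathbb H_\rho$. The problem is to minimize

$$
J(v)=\Phi(Y)+\mathbb E\Big[\int_0^T\!\!\int_0^t l_1(t,s,X(s),u(s))\,ds\,dt+\int_0^Tq(\psi(t))\,dt+h(X(T))\Big]
$$

over feasible controls. We always assume:

**(A₁)** The functions $k$ and $l$ are deterministic and measurable. They are $C^2$ in $y$ and $(y,\zeta)$ respectively, with uniformly bounded second derivatives. The functions $l(t,s,0,0)$ and $Dl(t,s,0,0)$ are bounded.

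Then $\Phi$ is continuous and Gâteaux differentiable on $\mathbb H$. We call the problem *affine-convex* if the remaining data satisfy the next two conditions.

**(A₂)** The maps $b,\sigma,g$ are measurable, progressive in $s$, and affine in $(x,y,\zeta,u)$ with bounded linear parts. The constant terms of $b$ and $\sigma$ are bounded, and that of $g$ is integrable as in Lemma 2. The process $f$ is progressive with $\sup_t\mathbb E|f(t)|^2<\infty$.

**(A₃)** The functions $l_1,q,h$ are measurable. They are convex and $C^1$ in the state and control variables, with gradients of uniformly linear growth, and $l_1(t,s,0,0)$ is bounded.

Under (A₂), Gronwall's inequality and Lemma 2 show that $v\mapsto(X,X(T),Y)$ is affine and continuous in the $L^2$ norms. No convexity is assumed of $k$ or $l$.

### 3.2 Second variation

For $\eta,N\in\mathbb H$ and $z\in\mathcal Z$, set

$$
\mathcal S(\eta,z;N)=\mathbb E\int_0^T\Big\{D^2k(\eta(s))[N(s)]+\int_0^sD^2l(t,s,\eta(s),z(s,t))\big[(N(s),Z^N(s,t))\big]dt\Big\}ds .
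$$

**Theorem 4.** *Assume (A₁) and fix $\rho\in L^2(0,T;\mathbb R^m)$. The following are equivalent.*

(a) *$\Phi$ is sequentially weakly lower semicontinuous on $\mathbb H_\rho$.*

(b) *$\Phi$ is convex on $\mathbb H_\rho$.*

(c) *$\mathcal S(\eta,z;N)\ge0$ for all $\eta\in\mathbb H$, $z\in\mathcal Z$ and $N\in\mathbb H_0$.*

*In particular, these properties do not depend on $\rho$.*

*Proof.* A continuous convex function on a closed convex set is weakly lower semicontinuous, so (b) implies (a).

Assume (a), and take $Y^0,Y^1\in\mathbb H_\rho$ and $\lambda\in(0,1)$. Let $Y_n$ equal $Y^1$ on $\bigcup_{j=0}^{n-1}[jT/n,(j+\lambda)T/n)$ and $Y^0$ elsewhere. Then $Y_n\in\mathbb H_\rho$, and $Y_n$ converges weakly to $\lambda Y^1+(1-\lambda)Y^0$. Since $Z^Y(s,\cdot)$ depends only on $Y(s)$, we have $\Phi(Y_n)\to\lambda\Phi(Y^1)+(1-\lambda)\Phi(Y^0)$. This gives (b).

The second derivative of $r\mapsto\Phi(Y+rN)$ at $0$ is $\mathcal S(Y,Z^Y;N)$. So (b) holds exactly when $\mathcal S(Y,Z^Y;N)\ge0$ for all $Y\in\mathbb H_\rho$ and $N\in\mathbb H_0$. Thus (c) implies (b). Conversely, apply this inequality to the processes $Y_\varepsilon$ of Lemma 3, with $N$ fixed. The Hessians are bounded and continuous in $(y,\zeta)$, so dominated convergence gives (c). ∎

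### 3.3 Variational inequality

In an affine-convex problem the feasible controls form a closed convex set. Call a feasible $v^*$ *stationary* if

$$
J'(v^*;v-v^*)\ge0\qquad\text{for every feasible }v.\tag{4}
$$

Optimal controls are stationary. So is any feasible control that satisfies a normal multiplier rule

$$
J'(v^*;v-v^*)+\int_0^T\langle h_0(t),\mathbb E\,\delta Y(t)\rangle dt\ge0\qquad\text{for every admissible }v,
$$

where $h_0\in L^2$ and $\delta Y=Y^v-Y^{v^*}$. Indeed, $\mathbb E\,\delta Y=0$ when $v$ is feasible.

**Theorem 5.** *Under (A₁), conditions (a)–(c) are also equivalent to:*

(d) *In every affine-convex problem with the given $k,l,\rho$, every stationary control is optimal.*

*If they hold, every affine-convex problem with bounded $K,\bar K$ and at least one feasible control has an optimal control.*

*Proof.* Under (b), $J$ is continuous and convex on the feasible set. This gives (d). If $K$ and $\bar K$ are bounded, the feasible set is weakly compact, which gives existence.

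Assume (d). Fix $\bar Y\in\mathbb H_\rho$ and $\varepsilon>0$, and let $G\in\mathbb H$ be the gradient of $\Phi$ at $\bar Y$. Put $\bar\psi=-G/(2\varepsilon)$. Take $K=\{0\}$, $\bar K=\mathbb R^m$ and

$$
q(\psi)=\varepsilon|\psi|^2,\qquad g(t,s)=\frac{\bar Y(t)-\bar\psi(t)}{T-t},
$$

and let $f,b,\sigma,l_1,h$ vanish. This problem is affine-convex, and its state is

$$
Y(t)=\bar Y(t)+\mathbb E[\psi(t)-\bar\psi(t)\mid\mathcal F_t].
$$

The control $\bar\psi$ is feasible, and the gradient of $J$ there is $G+2\varepsilon\bar\psi=0$. Hence it is optimal. Comparing it with $\bar\psi+N$, for $N\in\mathbb H_0$, gives

$$
\Phi(\bar Y+N)\ge\Phi(\bar Y)+\langle G,N\rangle_{\mathbb H}-\varepsilon\|N\|_{\mathbb H}^2 .
$$

Let $\varepsilon\to0$. On $\mathbb H_\rho$ the functional $\Phi$ then lies above all its tangents, so it is convex. ∎

### 3.4 Martingale inequality

For the rest of Section 3 the cost is *separated*, meaning that $l=l(\zeta)$. Define

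$$
\alpha(x)=\inf_yD^2k(y)[x],\qquad\gamma(\theta)=\inf_\zeta D^2l(\zeta)[\theta],\qquad x\in\mathbb R^m,\ \theta\in\mathbb R^{m\times d}.\tag{5}
$$

Both functions are continuous and 2-homogeneous. For any pair $(\alpha,\gamma)$ with these two properties, consider the following conditions.

**(P)** There is a symmetric $Q$ with $Q[x]\le\alpha(x)$ and $\gamma(\theta)+Q[\theta]\ge0$ for all $x,\theta$.

**(M)** For all $\theta\in L^2_{\mathbb F}(0,1;\mathbb R^{m\times d})$,

$$
\mathbb E\Big[\alpha\Big(\int_0^1\theta_t\,dB_t\Big)+\int_0^1\gamma(\theta_t)\,dt\Big]\ge0 .
$$

**(R)** $\alpha(x)+\gamma(xe^\top)\ge0$ for all $x\in\mathbb R^m$ and all unit vectors $e\in\mathbb R^d$.

For the pair (5), condition (P) says that $k-\frac12Q[\cdot]$ and $l+\frac12Q[\cdot]$ are both convex. By Brownian scaling, the horizon $1$ in (M) may be replaced by any positive number.

**Lemma 6.** *A separated cost satisfying (A₁) is convex on $\mathbb H_\rho$ if and only if the pair (5) satisfies (M).*

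*Proof.* Condition (M), applied on $[0,s]$ for each $s$, gives (c).

Conversely, given $\theta$ on $[0,T/2]$, set $N(s)=1_{\{s>T/2\}}\int_0^{T/2}\theta\,dB$. Fix dense sequences $(y_i)$ in $\mathbb R^m$ and $(\zeta_i)$ in $\mathbb R^{m\times d}$. Let $\eta(s)$ be the first minimizer of $D^2k(y)[N(s)]$ among $y_1,\dots,y_n$. Let $z(s,t)$ be the first minimizer of $D^2l(\zeta)[Z^N(s,t)]$ among $\zeta_1,\dots,\zeta_n$. Then $\eta\in\mathbb H$ and $z\in\mathcal Z$. Letting $n\to\infty$ in (c) gives (M) on $[0,T/2]$. ∎

**Lemma 7.** *Assume (M). There is a locally Lipschitz 2-homogeneous function $U\le\alpha$ such that*

$$
U(x)\le\mathbb E\Big[U\Big(x+\int_0^r\theta\,dB\Big)+\int_0^r\gamma(\theta_t)\,dt\Big]\tag{6}
$$

*for all $x$, $r>0$ and $\theta\in L^2_{\mathbb F}(0,r)$. Moreover, for all $x,v\in\mathbb R^m$ and all unit vectors $e$,*

$$
t\mapsto U(x+tv)+t^2\gamma(ve^\top)\ \text{ is convex},\qquad U(v)+\gamma(ve^\top)\ge0.\tag{7}
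$$

*Proof.* Let $I(x,\theta)=\mathbb E[\alpha(x+\int_0^1\theta\,dB)+\int_0^1\gamma(\theta)\,dt]$, and put $U(x)=\inf_\theta I(x,\theta)\in[-\infty,\alpha(x)]$. The infimum does not depend on the horizon. By (M), $U(0)=0$. Also $U(tx)=t^2U(x)$ for $t\ne0$.

Take a dense sequence $(\theta^i)$ in $L^2_{\mathbb F}(0,1)$. The functions $U_n=\min_{i\le n}I(\cdot,\theta^i)$ are continuous, have quadratic growth, and decrease to $U$. Given $\theta$ on $[0,r]$, let $i$ be the first index attaining $U_n$ at $x+\int_0^r\theta\,dB$. Continue $\theta$ on $(r,r+1]$ by the copy of $\theta^i$ driven by $B_{r+\cdot}-B_r$. This gives (6) with $U_n$ on the right, and monotone convergence gives (6).

Every centered two-point law is the law of some $\xi=\int_0^1\beta\,d\langle e,B\rangle$ with $\beta\in L^2_{\mathbb F}$. Taking $\theta=\beta ve^\top$ in (6) yields

$$
U(x)\le\mathbb EU(x+\xi v)+\gamma(ve^\top)\,\mathbb E\xi^2 .
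$$

For $x=0$ and $\xi=\pm1$, this is the second assertion in (7), so $U$ is finite. For general $x$ and $\xi$, it is the first assertion. Consequently $U+C|\cdot|^2$ is convex for large $C$, and $U$ is locally Lipschitz. ∎

### 3.5 Reduction to convex integrands

We first describe what happens if (M) holds and (P) fails. The next argument is modeled on the Ader decomposition [6].

**Lemma 8.** *Suppose that (M) holds and (P) fails, and let $U$ be as in Lemma 7. There are a symmetric $Q$ and finite nonempty families of nonzero $x_i\in\mathbb R^m$ and $\theta_j\in\mathbb R^{m\times d}$ such that, with $W=U-Q[\cdot]$ and $\tilde\gamma=\gamma+Q[\cdot]$,*

$$
W\ge0,\qquad W(x_i)=0,\qquad\tilde\gamma(\theta_j)<0,\qquad\Sigma:=\sum_ix_ix_i^\top=\sum_j\theta_j\theta_j^\top.\tag{8}
$$

*The pair $(W,\tilde\gamma)$ also satisfies (6) and (7).*

*Proof.* On symmetric matrices define

$$
\varphi(Q)=\max\Big\{\max_{|x|=1}\big(Q[x]-U(x)\big),\ \max_{|\theta|=1}\big(-Q[\theta]-\gamma(\theta)\big)\Big\}.
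$$

This function is continuous and coercive, so it has a minimizer $Q_0$. The minimum value $\delta$ is positive, because $U\le\alpha$ and (P) fails.

Consider the compact set of matrices $xx^\top$ and $-\theta\theta^\top$, where $x$ and $\theta$ range over the unit elements at which the value $\delta$ is attained. Suppose that its convex hull misses $0$. Separation then gives a symmetric $S$ with $S[x]<0$ and $S[\theta]>0$ at all these elements. By compactness, $\varphi(Q_0+tS)<\delta$ for small $t>0$, which is impossible.

So $0$ is a finite convex combination of such matrices. Taking traces shows that both kinds occur. Absorb the weights into the $x_i$ and $\theta_j$, and set $Q=Q_0-\delta I$. This gives (8). For $(W,\tilde\gamma)$, inequality (6) follows from Itô's isometry, and (7) follows by expanding $Q[x+tv]$. ∎

**Lemma 9.** *The matrix $\Sigma$ in Lemma 8 has rank at least three.*

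*Proof.* The range $V$ of $\Sigma$ is the span of the $x_i$. It is also the span of the columns of the $\theta_j$.

If $\dim V=1$, then $\theta_1=ve^\top$, with $v$ a multiple of $x_1$ and $|e|=1$. By (7), $0\le W(v)+\tilde\gamma(\theta_1)<0$, a contradiction.

Suppose that $\dim V=2$. Choose linearly independent $a,a'\in\{\pm x_i\}$ such that the open sector

$$
D=\{\xi_1a+\xi_2a':\xi_1,\xi_2>0\}
$$

contains none of the vectors $\pm x_i$. Let $S$ be a symmetric matrix with $S[\xi_1a+\xi_2a']=\xi_1\xi_2$. Then $S[x_i]\le0$ for all $i$. By (8), some $\theta=\theta_j$ satisfies $S[\theta]\le0$.

The function $W$ is Lipschitz on the segment $[a,a']$ and vanishes at both ends. By homogeneity, $W\le C\,S[\cdot]$ on $\bar D$.

Let $\Xi_t=a+a'+\theta B_t$, and let $\tau>0$ be its exit time from $D$. Put $c=-\tilde\gamma(\theta)>0$. Applying (6) to the integrand $\theta1_{\{t\le\tau\}}$ on $[0,n]$ gives

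$$
c\,\mathbb E(\tau\wedge n)\le\mathbb EW(\Xi_{\tau\wedge n})\le C\,\mathbb ES[\Xi_{\tau\wedge n}]\le C .
$$

Thus $\mathbb E\tau<\infty$, and so $\Xi_{\tau\wedge n}\to\Xi_\tau$ in $L^2$. Since $W(\Xi_\tau)=0$, the first inequality gives $c\,\mathbb E\tau\le0$. This is a contradiction. ∎

The case $(m,d)=(3,1)$ needs two further lemmas. The *pattern* of a vector of $\mathbb R^3$ with nonzero coordinates is its triple of signs, taken up to an overall sign. There are four patterns.

**Lemma 10.** *Let $\Theta\subset\mathbb R^3\setminus\{0\}$ be open and invariant under multiplication by nonzero scalars. Suppose that $\Sigma=\sum_ix_ix_i^\top=\sum_j\theta_j\theta_j^\top$ has rank three, where $x_i\neq0$ and $\theta_j\in\Theta$. Then three of the $x_i$ form a basis in which $\Theta$ contains vectors of three different patterns.*

*Proof.* **Step 1: reduction to at most four $x_i$.** Replace each $\theta_j$ by $\Sigma^{1/2}R\Sigma^{-1/2}\theta_j$, where $R$ is a rotation near the identity. This preserves the hypotheses. For almost every $R$, no $\theta_j$ then lies in a plane spanned by two of the $x_i$.

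The symmetric $3\times3$ matrices form a space of dimension six. By Carathéodory's theorem, after rescaling we may keep at most seven of the vectors and retain a nontrivial identity $\sum x_ix_i^\top=\sum\theta_j\theta_j^\top$. The two remaining families have the same span, which must be $\mathbb R^3$ by the choice of $R$. At least three $\theta_j$ therefore remain. After merging parallel vectors, there are three or four pairwise nonparallel $x_i$. The identity implies:

$$
\text{no quadratic form is positive at every }\theta_j\text{ and nonpositive at every }x_i.\tag{9}
$$

**Step 2: a colouring.** For each pair of indices $\{a,b\}$, choose a nonzero linear form $\lambda_{ab}$ that vanishes at $x_a$ and $x_b$. Colour the edge $ab$ by the sequence $(\operatorname{sgn}\lambda_{ab}(\theta_j))_j$, taken up to an overall sign. We claim that some triangle has three different colours.

If two edges together contain all the indices, the product of their forms vanishes at every $x_i$. By (9), their colours differ. This proves the claim when there are three indices. When there are four, it shows that opposite edges have different colours.

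With four indices, the three edges at a vertex cannot share a colour. Suppose, say, that $14,24,34$ do. Change the signs of the forms and of the $\theta_j$ so that $\lambda_{a4}(\theta_j)>0$ for all $a$ and $j$. The three forms vanish at $x_4$, so they satisfy a linear relation, and its coefficients must have both signs. After relabeling,

$$
\lambda_{34}=\mu_1\lambda_{14}+\mu_2\lambda_{24},\qquad\mu_1,\mu_2\ge0,\quad\mu_1+\mu_2>0 .
$$

Evaluation at $x_3$ gives $\lambda_{14}(x_3)\lambda_{24}(x_3)\le0$. Hence the form $\lambda_{14}\lambda_{24}$ contradicts (9).

Now suppose that no triangle has three colours. We may assume that $12$ and $13$ share a colour. None of $14,24,34$ has that colour, by the two preceding paragraphs. The triangles $124$ and $134$ then force $14,24,34$ to share a colour. This contradiction proves the claim.

**Step 3: conclusion.** In a three-coloured triangle the forms are pairwise nonproportional. Its vertices therefore give a basis, and the forms are multiples of the coordinate functions.

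Suppose that the $\theta_j$ have at most two patterns $\pi,\pi'$ in this basis. Two of the three signs $\pi_i\pi_i'$ agree, say for $i=1,2$. Then $\pi_1\pi_2=\pi'_1\pi'_2$, so two sides of the triangle have the same colour, a contradiction. ∎

**Lemma 11.** *Let $W\ge0$ be 2-homogeneous on $\mathbb R^3$, with $W(e_1)=W(e_2)=W(e_3)=0$. Let $\Theta=-\Theta$ be an open set such that $W$ is strictly convex on every line with direction in $\Theta$. Then $\Theta$ contains vectors of at most two patterns.*

*Proof.* **Step 1: an inequality around a cycle.** Let $A=(a_{ij})$ have nonzero entries and columns $\theta_1,\theta_2,\theta_3\in\Theta$. The six products in its determinant are

$$
p_0=a_{11}a_{22}a_{33},\quad p_+=a_{12}a_{23}a_{31},\quad p_-=a_{21}a_{32}a_{13},\quad r_i=a_{ii}a_{jn}a_{nj},
$$

where $\{i,j,n\}=\{1,2,3\}$. They satisfy $p_0p_+p_-=r_1r_2r_3$. Assume that they are distinct, and set

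$$
\Delta=(p_0p_++p_0p_-+p_+p_-)-(r_1r_2+r_1r_3+r_2r_3).
$$

We claim:

$$
\text{if }p_+,p_-\text{ both lie above all the }r_i\text{, or both lie below them, then }p_+p_-\Delta>0.\tag{10}
$$

The function $w_i(t)=W(e_i+t\theta_i)$ is nonnegative and strictly convex, with $w_i(0)=0$. So on each open half-line, $w_i(t)/|t|$ is positive and strictly increasing in $|t|$.

Put $c_{jn}=a_{ni}a_{ij}-a_{ii}a_{nj}$. If $(i,j,n)$ is a cyclic permutation of $(1,2,3)$, then

$$
a_{jn}c_{jn}=p_+-r_i,\qquad a_{nj}c_{nj}=p_--r_i .
$$

In particular, all $c_{jn}$ are nonzero. For any ordering $(i,j,n)$, a comparison of coordinates shows that

$$
v_n:=c_{jn}e_i+a_{nj}\theta_i=c_{in}e_j+a_{ni}\theta_j .
$$

Define $t_{ij}=a_{nj}/c_{jn}$ and $s_{ij}=w_i(t_{ij})/|t_{ij}|$. Homogeneity gives $W(v_n)=|c_{jn}a_{nj}|\,s_{ij}>0$. For cyclic $(i,j,n)$, the hypothesis of (10) therefore gives

$$
\frac{t_{ij}}{t_{in}}=\frac{p_--r_i}{p_+-r_i}>0,\qquad
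\frac{s_{ij}}{s_{in}}=\frac{W(v_n)}{W(v_j)}\cdot\frac{a_{jn}^2}{a_{nj}^2}\cdot\frac{p_--r_i}{p_+-r_i}.
$$

Multiply the second identity over the three cyclic triples. The values of $W$ cancel, and we obtain

$$
\prod_{\rm cyclic}\frac{s_{ij}}{s_{in}}=\frac{F(p_-)}{F(p_+)},\qquad F(p)=\frac{(p-r_1)(p-r_2)(p-r_3)}{p^2}.
$$

If $p_-$ is nearer to the $r_i$ than $p_+$ is, then all three ratios $t_{ij}/t_{in}$ lie in $(0,1)$. Hence $s_{ij}<s_{in}$, and $|F(p_-)|<|F(p_+)|$. If $p_+$ is nearer, these inequalities are reversed. Since $F$ is positive above the $r_i$ and negative below them, in every case

$$
0<\frac{F(p_+)-F(p_-)}{p_+-p_-}=1-\frac{r_1r_2+r_1r_3+r_2r_3}{p_+p_-}+\frac{r_1r_2r_3(p_++p_-)}{(p_+p_-)^2}=\frac{\Delta}{p_+p_-}.
$$

This proves (10).

**Step 2: two cycles give opposite signs.** Suppose that three patterns occur. By changing the signs of basis vectors, we may assume that the fourth pattern is $(+,+,+)$. We can then choose $A$ with negative diagonal entries and positive off-diagonal entries. Since $\Theta$ is open, we can also make its six products distinct.

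Now $p_+$ and $p_-$ are positive, while $p_0,r_1,r_2,r_3$ are negative. By (10), $\Delta>0$. Dividing by $p_0p_+p_-=r_1r_2r_3<0$ gives

$$
\frac1{p_0}+\frac1{p_+}+\frac1{p_-}<\frac1{r_1}+\frac1{r_2}+\frac1{r_3}.
$$

Thus $1/p_0<1/r_i<0$ for each $i$. So every $r_i$ lies below $p_0$, and hence below $p_+$ and $p_-$.

Exchange the first two columns of $A$. This exchanges the two triples of products and changes $\Delta$ to $-\Delta$. It puts $r_1,r_2$ in the roles of $p_+,p_-$, in some order. Now (10) gives $-r_1r_2\Delta>0$, so $\Delta<0$. This is a contradiction. ∎

We can now prove the main result.

**Theorem 12.** *For continuous 2-homogeneous functions $\alpha$ on $\mathbb R^m$ and $\gamma$ on $\mathbb R^{m\times d}$, we have* (P) ⇒ (M) ⇒ (R). *Moreover:*

1. (M) *implies* (P) *for all such pairs if and only if $m\le2$ or $(m,d)=(3,1)$.*
2. (R) *implies* (M) *for all such pairs if and only if $m=1$.*

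*Both statements remain true if only the pairs (5) arising from separated costs satisfying (A₁) are allowed.*

*In particular, let $m\le2$ or $(m,d)=(3,1)$. Such a cost then satisfies (a)–(d) if and only if $k-\frac12Q[\cdot]$ and $l+\frac12Q[\cdot]$ are convex for some symmetric $Q$. In all other dimensions there are smooth separated costs that satisfy (a)–(d) and admit no such $Q$.*

*Proof.* Itô's isometry gives (P) ⇒ (M). The inequality $U\le\alpha$, together with (7), gives (M) ⇒ (R). If $m=1$, every $\theta$ has the form $xe^\top$, so (R) implies (P) with $Q=\alpha(1)$.

Suppose that (M) holds and (P) fails. Lemmas 8 and 9 show that $m\ge3$. Suppose that $(m,d)=(3,1)$, and put $\Theta=\{\tilde\gamma<0\}$. This set is open and invariant under nonzero scalars. By (7), $W$ is strictly convex on every line with direction in $\Theta$. Lemma 10 gives a basis of zeros of $W$ in which $\Theta$ has three patterns. This contradicts Lemma 11.

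The counterexamples in all remaining dimensions are Examples 17–19. ∎

The Banach–Mazur distance from $(\mathbb R^m,\|\cdot\|)$ to Euclidean space is the least $C$ such that $\|x\|^2\le S[x]\le C^2\|x\|^2$ for some symmetric $S$ and all $x$.

**Corollary 13.** *Let $\|\cdot\|$ be a norm on $\mathbb R^m$, where $m\le3$. Consider the inequalities*

$$
\mathbb E\|M_n\|^2\le C^2\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|^2,\qquad\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|^2\le C^2\,\mathbb E\|M_n\|^2,
$$

*for all $n$ and all square integrable martingales with $M_0=0$. In each of them, the best constant $C$ is the Banach–Mazur distance to Euclidean space.*

*Proof.* By orthogonality of martingale differences, both constants are at most the distance.

Conversely, take $d=1$ and apply the inequalities to stochastic integrals of simple processes. By density, the first gives (M) for $(\alpha,\gamma)=(-\|\cdot\|^2,C^2\|\cdot\|^2)$. The second gives (M) for $(C^2\|\cdot\|^2,-\|\cdot\|^2)$. Theorem 12 yields (P), and we take $S=-Q$ and $S=Q$ respectively. ∎

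We do not claim that three is the largest dimension for which Corollary 13 holds.

**Remark 14.** Among separated costs, (3) accounts for all null Lagrangians, up to affine terms. Suppose that $\Phi$ is affine on $\mathbb H_\rho$. Applying (R) to both $\Phi$ and $-\Phi$ gives $D^2k(y)[x]+D^2l(\zeta)[xe^\top]=0$ for all arguments. Thus $D^2k$ is a constant matrix $Q$. Applying (M) to both signs, with constant $\theta$, then gives $D^2l(\zeta)[\theta]=-Q[\theta]$.

## 4 Examples

We first show that every continuous 2-homogeneous function is close to an envelope of the form (5).

**Lemma 15.** *Let $\alpha$ be continuous and 2-homogeneous on a Euclidean space, and let $\varepsilon>0$. There is a smooth function $k$, quadratic outside a compact set, such that*

$$
\alpha(x)\le\inf_yD^2k(y)[x]\le\alpha(x)+\varepsilon|x|^2\qquad\text{for all }x .
$$

*Proof.* For a unit vector $v$ and large $L$, the form

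$$
x\mapsto(\alpha(v)+\varepsilon/2)|x|^2+L\big(|x|^2-\langle x,v\rangle^2\big)
$$

dominates $\alpha$. On the unit sphere near $v$, it is below $\alpha+\varepsilon$. By compactness, there are finitely many symmetric $A_i$ with $\alpha\le\min_iA_i[\cdot]\le\alpha+\varepsilon|\cdot|^2$.

Choose $\Lambda$ so that each $S_i=\Lambda I-A_i$ is positive definite. Let $\chi$ be smooth, convex and nondecreasing, constant near $0$, and equal to $r$ for large $r$. The function

$$
k_i(y)=\tfrac12\big(\chi(S_i[y])-S_i[y]\big)
$$

has compact support. It satisfies $D^2k_i\ge-S_i$, with equality near $0$.

Set $k(y)=\frac\Lambda2|y|^2+\sum_ik_i(y-y_i)$, where the $y_i$ are chosen to make the supports disjoint. On the $i$th support we have $D^2k\ge A_i$, with equality at $y_i$. Elsewhere $D^2k=\Lambda I$. ∎

Conditions (M) and (R) persist when $\alpha$ and $\gamma$ increase. Each failure below is a strict inequality, which persists for small $\varepsilon$. Applying Lemma 15 to $\alpha$ and to $\gamma$ therefore turns Examples 17–19 into smooth separated costs satisfying (A₁).

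The next lemma produces pairs that satisfy (M). Let $\mathcal X=-\mathcal X\subset\mathbb R^m\setminus\{0\}$ be a finite set with at least four elements. For $a,b\in\mathcal X$ with $b\ne\pm a$, let $\nu_{ab}=\operatorname{sgn}(a-b)$, taken coordinatewise with $\operatorname{sgn}0=0$. Define

$$
\Gamma(x)=\sum_{a\in\mathcal X}\Big(\min_{b\ne\pm a}\langle\nu_{ab},x\rangle\Big)_+^2,\qquad\alpha=-\Gamma,\qquad\gamma(\theta)=\max_{a,\ b\ne\pm a}|\theta^\top\nu_{ab}|^2.\tag{11}
$$

**Lemma 16.** *For every $d$, the pair (11) is continuous and 2-homogeneous, and it satisfies (M).*

*Proof.* Let $C_a$ be the open convex cone on which $\langle\nu_{ab},x\rangle>0$ for all $b\ne\pm a$. We have $\nu_{ba}=\nu_{-a,-b}=-\nu_{ab}$. Hence these cones are pairwise disjoint and $C_{-a}=-C_a$. In particular $\Gamma$ is even, and the first assertion follows.

Near a point of $C_a$, the function $\Gamma$ is touched from above by one of the forms $\langle\nu_{ab},\cdot\rangle^2$, where $|\nu_{ab}|^2\le m$. At a point $x$ outside all the cones, $\Gamma(x)=0$ and $\Gamma(x+w)\le m|w|^2$. So the continuous function $\Gamma-m|\cdot|^2$ is locally touched from above by an affine function at every point. It is therefore concave.

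The distributional Hessian of $\Gamma$ is thus a measure with nonpositive singular part. Away from finitely many hyperplanes, $\Gamma$ is locally either $0$ or one of the forms $\langle\nu_{ab},\cdot\rangle^2$. Hence every mollification $\Gamma_\varepsilon$ satisfies

$$
\tfrac12\operatorname{tr}\big(\theta^\top D^2\Gamma_\varepsilon(x)\,\theta\big)\le\gamma(\theta)\qquad\text{for all }x,\theta .
$$

Itô's formula gives $\mathbb E\Gamma_\varepsilon(\int_0^1\theta\,dB)\le\Gamma_\varepsilon(0)+\mathbb E\int_0^1\gamma(\theta_t)\,dt$. Letting $\varepsilon\to0$ gives (M). ∎

In the following examples, vectors and matrices are padded with zeros to the required size.

**Example 17** ((M) without (P), for $m\ge4$ and $d\ge1$). In (11), take $\mathcal X=\{\pm x_1,\dots,\pm x_4\}$, where the $x_i$ are the rows of the conference matrix

$$
\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
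$$

Then $\sum_ix_ix_i^\top=3\sum_{j\le4}e_je_j^\top$.

Let $a,b\in\mathcal X$ with $b\ne\pm a$. Among the three nonzero coordinates of $a$, the vector $b$ vanishes at one, agrees with $a$ at one, and is opposite to $a$ at one. So $\langle\nu_{ab},a\rangle=2$, and $\alpha(x_i)=-4$. Also $\gamma(e_j)\le1$. Condition (P) would give

$$
-12\le3\sum_{j\le4}Q_{jj}=\sum_iQ[x_i]\le-16,
$$

which is false.

**Example 18** ((M) without (P), for $m\ge3$ and $d\ge2$). In (11), take $\mathcal X=\{\pm e_1,\pm e_2,\pm e_3\}$. Then $\nu_{ab}=a-b$, and $\alpha(e_i)=-1$ for $i\le3$. The matrices

$$
\theta^\pm=\begin{pmatrix}3&0\\0&3\\\pm1&\pm1\end{pmatrix},
$$

with the same sign in both entries of the last row, satisfy $\gamma(\theta^\pm)=18$. Condition (P) would give

$$
-18\le\tfrac12\big(Q[\theta^+]+Q[\theta^-]\big)=9Q_{11}+9Q_{22}+2Q_{33}\le-20,
$$

which is false.

**Example 19** ((R) without (M), for $m\ge2$ and $d\ge1$). Let $\alpha(x)=-\|x\|_1^2$, and let $\gamma(\theta)$ be the sum of the squared $\ell^1$ norms of the columns of $\theta$. Then (R) holds with equality. Take $\theta_t=e_1$ on $[0,1]$ and $\theta_t=e_2$ on $(1,2]$. On the horizon $2$, the left side of (M) is

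$$
2-\mathbb E\big(|B^1_1|+|B^1_2-B^1_1|\big)^2=-4/\pi<0 .
$$

This completes the proof of Theorem 12. The last example shows the roles of the mean constraint and of the separation hypothesis.

**Example 20.** Let $m=d=1$. By Theorem 12, a separated cost satisfies (a)–(d) exactly when

$$
\inf k''+\inf l''\ge0 .
$$

For $k(y)=\cos y$ and $l(\zeta)=\frac c2\zeta^2$, this means $c\ge1$. Without the mean constraint the same cost is never convex, as deterministic $Y$ show.

Now take the coupled cost $k=0$, $l=\frac c2\zeta^2+y\zeta$. Let $N_t=\int_0^t\theta\,dB$ and $w(t)=\mathbb EN_t^2$. By the Cauchy–Schwarz inequality,

$$
\Big|\mathbb E\int_0^sN_s\theta_t\,dt\Big|=\Big|\int_0^s\mathbb E[N_t\theta_t]\,dt\Big|\le\int_0^s\sqrt{ww'}\,dt\le\sqrt{s/2}\;w(s).
$$

So (c) holds when $c\ge\sqrt{2T}$.

Identity (3) allows us to add $\frac12\kappa(s)(y^2/s-\zeta^2)$ to $l$. The result is convex in $(y,\zeta)$ only if $\kappa(s)(c-\kappa(s))\ge s$, which requires $c^2\ge4s$. For $\sqrt{2T}\le c<2\sqrt T$, the cost is therefore convex on $\mathbb H_\rho$, but no such addition makes its integrand convex. Thus the reduction in Theorem 12 does not extend to integrands that couple $y$ and $\zeta$, although Theorems 4 and 5 cover them.
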